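\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Sym{\mathbb{S}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\ov{\bar v}
\def\oz{\bar z}
\def\qua{\mathrm{quad}\,}
\def\co{\mathrm{co}\,}
\def\gph{\mathrm{gph}\,}
\def\dist{\mathrm{dist}}
\def\sym{\mathrm{sym}\,}
\title{\bf Undecidability of the Realization Problem for Quadratic Bundles in Dimensions Seven and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Prox-regular functions are known to have nonempty quadratic bundles. This paper asks which sets of quadratic forms occur as such bundles. We prove that, for each $n\ge7$, no algorithm decides this question for finite sets of positive-definite forms on $\R^n$ with rational coefficients. This holds both for prox-regular functions and for convex functions of class $\mathcal C^{1,1}$, and all but eight of the forms can be fixed in advance. The proof uses a necessary condition and a sufficient condition that are valid in every dimension and agree for finite sets of diagonal matrices. As a by-product, for $n\ge7$, no algorithm approximates the quasiconvex hull or the rank-one convex hull of a finite set of rational $n\times n$ matrices to a prescribed accuracy.\\[1ex]
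{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 49J45, 03D35}

\section{Introduction}\label{intro}

{\em Quadratic bundles} were introduced by Rockafellar \cite{roc} as robust second-order objects built from limits of second-order subderivatives. Khanh, Mordukhovich, Phat, and Viet \cite{kmpv} developed this construction for {\em prox-regular} functions. They linked it to the Hessians of Moreau envelopes, proved its nonemptiness, and computed examples with two and with uncountably many elements. Quadratic bundles have since been used to characterize variational convexity and tilt stability \cite{kmpv2}, convexity \cite{pr}, and the Aubin property of KKT mappings \cite{go}.\vspace*{0.03in}

Once nonemptiness is known, it is natural to ask {\em which sets of quadratic forms are quadratic bundles}. We call this the {\em realization problem}. Its solution would list all the constraints that the elements of a bundle impose on each other. For the convexified first-order counterpart there are no hidden constraints: every nonempty compact convex set of matrices is a Clarke Jacobian, as shown by Bartl and Fabian \cite{bf}. Bartl, Fabian, and Kol\'a\v r \cite{bfk} further realized every nonempty compact connected set as a Bouligand Jacobian. Disconnected sets behave differently. A Lipschitzian mapping on a ball can have exactly two gradient values only if they differ by a rank-one matrix \cite{bj}. Kirchheim and Sz\'ekelyhidi \cite{ks} proved that the essential range of the gradient of a planar Lipschitzian mapping has a connected rank-one convex hull. These results suggest looking for a geometric criterion, at least for finite bundles.\vspace*{0.03in}

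Our main result shows that {\em no effective criterion exists when $n\ge7$}. We construct a finite set $K_0$ of rational positive-definite $n\times n$ matrices and attach eight more such matrices to each input of a universal Turing machine. If the machine runs forever, the resulting forms make up the quadratic bundle of a convex $\mathcal C^{1,1}$ function. If it halts, they are not the quadratic bundle of any prox-regular function. In the same dimensions, the realizable $N$-tuples of matrices fail to form a semialgebraic set for some $N$. For finite sets of {\em diagonal} matrices, in contrast, we obtain an exact finite test in every dimension. Decidability for general finite sets in dimensions two through six is not settled here.\vspace*{0.03in}

The construction also applies to the {\em quasiconvex} and {\em rank-one convex hulls} of the calculus of variations. Quasiconvexity is known to have no local characterization in general \cite{kr}. We prove that, for $n\ge7$, these hulls of finite rational subsets of $\R^{n\times n}$ cannot be computed even approximately. We know of no earlier undecidability result for them or for quadratic bundles.\vspace*{0.03in}

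Several ideas are borrowed. The self-supporting cycle of rank-one segments in Section~\ref{sec:affine} is modeled on the four-point configuration of Aumann and Hart \cite{ah} and Tartar \cite{tartar}. Our necessary condition extends, for Hessians, the role of separately convex functions found by M\"uller \cite{muller} and by Lee, M\"uller, and M\"uller \cite{lmm}. It is proved by a heat flow argument of the kind used in \cite{pv}. Our sufficient condition uses convex integration as in \cite{kirchheim,ms}, combined with a slow drift across scales in the spirit of \cite{bfk}. Encoding word equations by self-affine sets goes back to Dube \cite{dube}.\vspace*{0.03in}

Section~\ref{sec:prel} reduces the problem to functions of class $\mathcal C^{1,1}$. Sections~\ref{sec:nec} and~\ref{sec:suf} establish the necessary and the sufficient condition. Section~\ref{sec:affine} contains the central construction, a finite set of $7\times7$ matrices that is realizable exactly when a given segment meets a given self-affine set. Section~\ref{sec:undec} derives the main results, and Section~\ref{sec:concl} lists open questions.

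\section{Preliminaries from Variational Analysis}\label{sec:prel}

We follow the terminology of \cite{kmpv,rw}. The space $\Sym^n$ of symmetric $n\times n$ matrices carries the Frobenius norm, $q_A(w):=\la w,Aw\ra$, and $A\oplus B$ is the block-diagonal matrix with blocks $A$ and $B$. Diagonal matrices are identified with vectors. We write $\co X$ for the convex hull of $X$ and $s_+:=\max\{s,0\}$.

Let $f:\R^n\to(-\infty,\infty]$ be proper and lower semicontinuous, with limiting subdifferential $\partial f$. It is {\em prox-regular} at $\ox$ for $\ov\in\partial f(\ox)$ if there are $\ve>0$ and $r\ge0$ such that
$$
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2
$$
whenever $x,x'\in B(\ox,\ve)$, $v\in\partial f(x)\cap B(\ov,\ve)$, and $f(x)<f(\ox)+\ve$. A {\em generalized quadratic form} is the sum of a quadratic form and the indicator function of a linear subspace. Let $\Omega_f$ be the set of $(x,v)\in\gph\partial f$ at which $f$ is twice epi-differentiable and the second-order subderivative $d^2f(x|v)$ is such a form. The {\em quadratic bundle} $\qua f(\ox|\ov)$ consists of the generalized quadratic forms that are epi-limits of $\frac12d^2f(x_k|v_k)$, where $(x_k,v_k)\to(\ox,\ov)$ in $\Omega_f$ and $f(x_k)\to f(\ox)$.

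For a function $u$ of class $\mathcal C^{1,1}$, twice differentiability at $x$ means differentiability of $\nabla u$ at $x$. The {\em Hessian bundle} $\overline\nabla^2u(\ox)$ is the set of limits of $\nabla^2u(x_k)$ along such points $x_k\to\ox$. The Moreau envelope of $f$ is $e_\lambda f(z):=\inf_x\{f(x)+\|x-z\|^2/2\lambda\}$. We use the following facts from \cite{kmpv}.

\begin{Proposition}\label{known}
{\bf(i)} {\rm(\cite[Theorem~6.8]{kmpv})} If $f$ is $\mathcal C^{1,1}$ around $\ox$, then $\qua f(\ox|\nabla f(\ox))=\{\frac12q_A\mid A\in\overline\nabla^2f(\ox)\}$.

{\bf(ii)} {\rm(\cite[Lemmas~5.1 and 5.3, Corollaries~3.6 and 5.9]{kmpv})} Let $f$ be prox-bounded and prox-regular at $\ox$ for $\ov$, and let $\lambda>0$ be small. Then $u:=e_\lambda f$ is $\mathcal C^{1,1}$ around $\oz:=\ox+\lambda\ov$, where $P:=I-\lambda\nabla u$ is the proximal mapping. As $z\to\oz$, the pairs $(x,v):=(P(z),\nabla u(z))$ converge to $(\ox,\ov)$ in $\gph\partial f$ with $f(x)\to f(\ox)$. If $u$ is twice differentiable at a point $z$ near $\oz$, then $(x,v)\in\Omega_f$, $d^2f(x|v)\ge-r\|\cdot\|^2$, and $e_\lambda[\frac12d^2f(x|v)]=\frac12q_{\nabla^2u(z)}$.

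{\bf(iii)} {\rm(\cite[Proposition~6.2]{kmpv})} A sequence of generalized quadratic forms with a common minorant $-r\|\cdot\|^2$ has a subsequence that epi-converges to a generalized quadratic form.
\end{Proposition}

\begin{Definition}
A nonempty compact set $K\subset\Sym^n$ is {\em realizable} if $\qua f(\ox|\ov)=\{\frac12q_A\mid A\in K\}$ for some function $f$ that is prox-regular at some $\ox$ for some $\ov$.
\end{Definition}

\begin{Proposition}\label{reduce}
A nonempty compact set $K\subset\Sym^n$ is realizable if and only if $K=\overline\nabla^2u(0)$ for some function $u$ of class $\mathcal C^{1,1}$ around $0$.
\end{Proposition}
\begin{proof}
Functions of class $\mathcal C^{1,1}$ are prox-regular \cite[Proposition~13.34]{rw}, so sufficiency follows from Proposition~\ref{known}(i). For necessity it is enough to show that a function $f$ realizing $K$ is $\mathcal C^{1,1}$ around $\ox$. Adding the indicator of a closed ball makes $f$ prox-bounded, and we adopt the notation of Proposition~\ref{known}(ii).

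There is $c>0$ such that $d^2f(x|v)\le c\|\cdot\|^2$ for all points $z$ near $\oz$ where $u$ is twice differentiable. Otherwise we find $z_k\to\oz$ for which the suprema of $q_k:=\frac12d^2f(x_k|v_k)$ over the unit sphere tend to $\infty$. A subsequence of $\{q_k\}$ epi-converges to an element of $\qua f(\ox|\ov)$, which is finite. The convex functions $q_k+\frac r2\|\cdot\|^2$ then converge uniformly on bounded sets along this subsequence by \cite[Theorem~7.17]{rw}, a contradiction.

Hence $\nabla^2u\le\frac c{1+\lambda c}I$ and $\nabla P\ge\frac1{1+\lambda c}I$ a.e.\ near $\oz$. Thus $P$ is strongly monotone on a ball around $\oz$ and maps it onto a neighborhood of $\ox$, with a Lipschitzian inverse. The mapping $v(\cdot):=\nabla u\circ P^{-1}$ is Lipschitzian, and the definition of the proximal mapping gives
$$
f(x')\ge f(x)+\la v(x),x'-x\ra-\tfrac1{2\lambda}\|x'-x\|^2\quad\mbox{for }x,x'\mbox{ near }\ox.
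$$
Exchanging $x$ and $x'$ shows that $\nabla f=v(\cdot)$ near $\ox$.
\end{proof}

\section{Necessary Conditions via Heat Hulls}\label{sec:nec}

For a tensor $T=(T_{jkl})$ that is symmetric in its three indices, put $T_j:=(T_{jkl})_{k,l}\in\Sym^n$ and $L_T:=\sum_j\partial^2_{T_j}$. Here $\partial_{T_j}$ is the derivative in the direction $T_j$.

\begin{Definition}
A continuous function $\Phi$ on an open subset of $\Sym^n$ is {\em admissible} if $L_T\Phi\ge0$ in the sense of distributions for every such $T$. The {\em heat hull} of a compact set $X\subset\Sym^n$ is
$$
X^h:=\big\{A\in\Sym^n\;\big|\;\Phi(A)\le\max\nolimits_X\Phi\ \mbox{ for all admissible }\Phi:\Sym^n\to\R\big\},\qquad\emptyset^h:=\emptyset.
$$
\end{Definition}

Admissibility is a local property. It is preserved by nonnegative linear combinations, mollification, and locally uniform limits. It is also preserved by finite maxima, as one sees by approximating the maximum with smooth, convex, nondecreasing functions. Freezing all entries outside one diagonal block gives an admissible function of that block, and in dimension one admissibility is convexity.

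Convex functions are admissible, so $X^h$ is a compact subset of $\co X$. Clearly $(X^h)^h=X^h$. The set $X^h$ is the common zero set of the nonnegative admissible functions vanishing on $X$. Summing countably many of them with small weights gives {\em one admissible function $\Psi\ge0$ whose zero set is $X^h$}.

We also use the following {\em localization}. Suppose that $\Phi$ is admissible only near a closed ball $\{\|M\|\le\rho\}$ containing $X$. Take $\rho<\rho_1<\rho_2$ close to $\rho$ and $C$ large. Then $\max\{\Phi,C(\|M\|^2-\rho_1^2)\}$, continued by the quadratic term for $\|M\|\ge\rho_2$, is admissible on $\Sym^n$ and equals $\Phi$ on the ball. So $\Phi\le\max_X\Phi$ on $X^h$ in this case too.

Given a partition $\pi$ of $\{1,\ldots,n\}$, let $\Sym_\pi$ be the subspace of the corresponding block-diagonal matrices. For a compact set $X\subset\R^n$, let $X^{sc}$ be the hull defined as above by the {\em separately convex} functions, i.e., those convex in each variable.

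\begin{Lemma}\label{block}
Let $X\subset\Sym_\pi$ be compact and contained in a closed ball $B$ centered at $0$. Let $\Phi$ be continuous on a neighborhood of $B\cap\Sym_\pi$ in $\Sym_\pi$ and admissible in each block when the others are frozen. Then $\Phi\le\max_X\Phi$ on $X^h$. In particular, $X^h=X^{sc}$ for sets of diagonal matrices.
\end{Lemma}
\begin{proof}
We have $X^h\subset\co X\subset\Sym_\pi$, and by mollification we may assume that $\Phi$ is smooth. With the orthogonal projector $E$ onto $\Sym_\pi$, put
$$
\widetilde\Phi(M):=\Phi(EM)+\ve\|M\|^2+C\|M-EM\|^2.
$$
Write $T=T'+T''$, where $T'$ keeps the entries whose three indices lie in one block. If three indices do not lie in one block, some permutation puts the last two in different blocks. Hence $\sum_j\|T_j-ET_j\|^2\ge c\|T''\|^2$ with $c>0$. Also $L_{T'}\Phi\ge0$, since it is a sum of one nonnegative term for each block. Therefore, near $B$,
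$$
L_T\widetilde\Phi\ge-C_1\big(\|T'\|\,\|T''\|+\|T''\|^2\big)+2\ve\|T\|^2+2cC\|T''\|^2,
$$
where $C_1$ depends only on $\Phi$. This is nonnegative for large $C$. Apply localization and let $\ve\downarrow0$.

For diagonal $X$ this proves $X^h\subset X^{sc}$. The reverse inclusion holds because admissible functions are separately convex on diagonal matrices.
\end{proof}

The next lemma says that two diagonal entries in different blocks can serve as a label that the hull cannot mix.

\begin{Lemma}\label{split}
Let $X_1,\ldots,X_m\subset\Sym_\pi$ be compact, and let the indices $a,b$ lie in different blocks. Suppose that $M_{aa},M_{bb}\in J_i$ for all $M\in X_i$, where $J_1,\ldots,J_m$ are pairwise disjoint compact intervals. Then $(\bigcup_iX_i)^h=\bigcup_iX_i^h$.
\end{Lemma}
\begin{proof}
Put $X:=\bigcup_iX_i$ and $Z_i:=\{M\mid M_{aa},M_{bb}\in J_i\}$. For each gap $(t_1,t_2)$ between consecutive intervals, the function
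$$
(M_{aa}-t_1)_+(t_2-M_{bb})_++(M_{bb}-t_1)_+(t_2-M_{aa})_+
$$
is convex in each block and vanishes on $X$. By Lemma~\ref{block} it vanishes on $X^h$. So, on $X^h$, either both entries are at most $t_1$ or both are at least $t_2$. Together with $X^h\subset\co X$, this gives $X^h\subset\bigcup_iZ_i$.

Let $\Psi\ge0$ be admissible with zero set $X^h$, and let $\Phi\ge0$ be admissible and zero on $X_i$. Fix a large ball and a number $\eta>0$ smaller than the distances between the sets $Z_j$. For large $C$ we have $C\Psi-1>\Phi$ on the part of the ball where $\eta/2\le\dist(\cdot,Z_i)\le\eta$. Define a function as $\max\{C\Psi-1,\Phi\}$ where $\dist(\cdot,Z_i)<\eta$ and as $C\Psi-1$ elsewhere. It is admissible in the ball and nonpositive on $X$. Hence $\Phi=0$ on $X^h\cap Z_i$, which proves $X^h\cap Z_i\subset X_i^h$. The reverse inclusion of the lemma is obvious.
\end{proof}

\begin{Theorem}\label{nec}
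Every realizable set $K\subset\Sym^n$ lies in one connected component of $K^h$.
\end{Theorem}
\begin{proof}
By Proposition~\ref{reduce} and a cutoff, $K=\overline\nabla^2u(0)$ with a compactly supported $u\in\mathcal C^{1,1}(\R^n)$. Let $G_t$ be the heat kernel and $M_t:=G_t*\nabla^2u$. The matrices $\partial_jM_t(x)$ are the slices $T_j$ of the symmetric tensor $\nabla^3(G_t*u)(x)$. For smooth admissible $\Phi$ and $0<s<t$, it follows that
$$
\frac d{ds}\,G_{t-s}*\Phi(M_s)=-G_{t-s}*\sum_j\nabla^2\Phi(M_s)[\partial_jM_s,\partial_jM_s]\le0.
$$
Thus $\Phi(M_t)\le G_t*\Phi(\nabla^2u)$, and mollification extends this to all admissible $\Phi$.

Consider the set
$$
H:=\bigcap_{\rho>0}\mathrm{cl}\,\big\{M_t(x)\;\big|\;\|x\|<\rho,\ 0<t<\rho\big\}.
$$
It is connected, being a decreasing intersection of compact connected sets. If $\Phi\ge0$ is admissible and vanishes on $K$, then $\Phi(\nabla^2u(y))\to0$ as $y\to0$ through points of twice differentiability. Hence $G_t*\Phi(\nabla^2u)(x)\to0$ as $(x,t)\to(0,0)$, and so $H\subset K^h$. Finally, if $\nabla u$ is differentiable at $x$, then $M_t(x)\to\nabla^2u(x)$ as $t\downarrow0$, as is seen by moving one derivative onto $G_t$. Therefore $K\subset H$.
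\end{proof}

\section{Sufficient Conditions via Splitting Trees}\label{sec:suf}

Convex integration prescribes Hessians almost everywhere. This is not enough for our purpose, since a Hessian bundle records {\em every} point of twice differentiability. Conditions (b) and (c) below control the remaining null set.

\begin{Definition}\label{tree}
Let $K\subset\Sym^n$ be finite. A {\em splitting tree} of $A\in\Sym^n$ over $K$ is a finite or infinite rooted tree whose nodes $\nu$ carry a bounded family of labels $A_\nu\in\Sym^n$, with $A$ at the root, such that:
\begin{itemize}
\item[\bf(a)] Leaves have labels in $K$. Every other node $\nu$ has two children, labeled $A_\nu+a\,\xi\xi^T$ and $A_\nu-b\,\xi\xi^T$, where $a,b>0$ and the unit vector $\xi$ depend on $\nu$.
\item[\bf(b)] Every node is a leaf or has a leaf among its descendants.
\item[\bf(c)] There is $c>0$ such that every infinite branch has infinitely many nodes with $a,b\ge c$.
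\end{itemize}
\end{Definition}

We say that a sequence of balls $B(y_i,r_i)$ {\em approaches} $x$ if $r_i\to0$ and $\|y_i-x\|=O(r_i)$. If a $\mathcal C^{1,1}$ function is twice differentiable at $x$, then the averages of its Hessian over such balls converge to its Hessian at $x$, by the divergence theorem.

\begin{Lemma}\label{cube}
Let $A$ have a splitting tree over a finite set $K$, and let $\ve>0$. Then there is $w\in\mathcal C^{1,1}(\R^n)$, vanishing outside $Q:=[0,1]^n$, such that each $x\in Q$ has one of the following properties:
\begin{itemize}
\item[\bf(i)] $x$ is approached by {\em good} balls, i.e., balls in $Q$ on each of which $w$ is smooth and $A+\nabla^2w$ stays within $\ve$ of a single element of $K$.
\item[\bf(ii)] $x$ is an interior point of $Q$, and $w$ is not twice differentiable at $x$.
\end{itemize}
In particular, $\dist(A+\nabla^2w,K)\le\ve$ a.e.\ on $Q$. If $A\in K$, we can take $w=0$.
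\end{Lemma}
\begin{proof}
We may assume that $\ve\le c/2$ and that the root is not a leaf.

{\em Lenses.} Let $\nu$ be a non-leaf node of depth $m$ with data $a,b,\xi$, and put $\kappa:=b/(a+b)$. Let $g\in\mathcal C^{1,1}(\R)$ be the even function that vanishes outside $[-1,1]$ and has $g''(\tau)=a$ for $|\tau|<\kappa$ and $g''(\tau)=-b$ for $\kappa<|\tau|<1$. Write $x=s\xi+x'$ with $x'\perp\xi$. For $\eta>0$ put $\rho(x'):=\eta(1-\|x'\|^2)$ and
$$
L_\nu:=\big\{x\;\big|\;\|x'\|\le1,\ |s|\le\rho(x')\big\},\qquad\ell_\nu(x):=\rho(x')^2g\big(s/\rho(x')\big)\ \mbox{ inside }L_\nu,
$$
with $\ell_\nu:=0$ elsewhere. Direct differentiation gives $\ell_\nu\in\mathcal C^{1,1}(\R^n)$ and, inside $L_\nu$,
$$
\partial_\xi^2\ell_\nu=g''(s/\rho),\qquad\nabla^2\ell_\nu=g''(s/\rho)\,\xi\xi^T+O\big(\eta(a+b)\big).
$$
Choose $\eta=\eta_\nu\le1/(m+4)$ so that the last error is at most $2^{-m-1}\ve$. The lens $L_\nu$ lies in the closed unit ball. It has three open {\em layers}, on each of which $\ell_\nu$ is smooth. We assign the layer $|s|<\kappa\rho$ to the first child of $\nu$, and the two layers $\kappa\rho<\pm s<\rho$ to the second child. We also regard the interior of $Q$ as a layer assigned to the root. Every layer $\Omega$ has the following {\em cone property}: for each $x\in\mathrm{cl}\,\Omega$ there is $c_x>0$ such that $\Omega\cap B(x,t)$ contains a ball of radius $c_xt$ for all small $t$.

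{\em Packings.} Pack each layer $\Omega$ assigned to a non-leaf node $\nu$ as follows. At stage $j=1,2,\ldots$, add a maximal family of copies $y+2^{-j}L_\nu$ that are disjoint from each other and from earlier copies and satisfy $\mathrm{cl}\,B(y,2^{-j})\subset\Omega$. Fix one such packing for each layer of each model lens and for $Q$, and reproduce it by scaling in all copies.

Let $w_m$ be the sum of the functions $r^2\ell_\nu((\cdot-y)/r)$ over all the resulting copies $y+rL_\nu$ with $\nu$ of depth less than $m$. On a layer assigned to a node $\nu$ of depth $m$, the function $w_m$ is smooth and
\begin{equation}\label{label}
\|A+\nabla^2w_m-A_\nu\|\le(1-2^{-m})\ve.
\end{equation}
Copies of equal depth are disjoint and the labels are bounded, so the Hessians of $w_m$ are uniformly bounded. The sizes of the copies decrease geometrically with the depth. Hence $w_m$ converges in $\mathcal C^1$ to some $w\in\mathcal C^{1,1}(\R^n)$ that vanishes outside $Q$. Every ball in a layer assigned to a leaf is good. By Definition~\ref{tree}(b), each copy $y+rL_\nu$ contains a good ball of radius $c_\nu r$, where $c_\nu>0$ depends only on $\nu$.

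{\em Points of finite depth.} Suppose that $x$ lies in the closure of a layer $\Omega$ but in no copy packed into $\Omega$. If $\Omega$ is assigned to a leaf, (i) follows from the cone property. Otherwise the cone property and maximality give, for all large $j$, a packed copy of size at least $2^{-j}$ at distance $O(2^{-j})$ from $x$. Since the copies are closed and miss $x$, infinitely many different ones occur, and their sizes tend to zero. The good balls inside them approach $x$, so (i) holds.

{\em Points of infinite depth.} Every other $x\in Q$ lies in an infinite nested sequence of open layers, which determines an infinite branch. Take a node of large depth $m$ on this branch with $a,b\ge c$, and rescale its copy containing $x$ to $L_\nu$. The line through $x$ parallel to $\xi$ meets $L_\nu$ in a segment of length $2\rho_0$, where $\rho_0:=\rho(x')>0$. The layers cut this segment into three pieces of length at least $c_1\rho_0$, with $c_1>0$ independent of $m$. By \eqref{label}, the mean slopes of $\partial_\xi w_{m+1}$ over the central piece and over an outer piece differ by at least $a+b-2\ve\ge c$.

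If a copy of depth $m+1$ and size $r$ meets the segment, then $r\le\rho_0+2\eta_\nu r$, because its circumscribed ball lies in $L_\nu$. Thus $r\le2\rho_0$. The gradient of $w-w_{m+1}$ is Lipschitzian uniformly in $m$ and vanishes outside the interiors of such copies, whose thickness is at most $2r/(m+5)$. So this gradient is $O(\rho_0/m)$ on the segment. Consequently, the two mean slopes of $\partial_\xi w$ differ by at least $c/2$ for large $m$. This happens on arbitrarily short segments through $x$, which proves (ii).
\end{proof}

\begin{Theorem}\label{suf}
Let a nonempty finite set $K\subset\Sym^n$ lie in a bounded connected set $H$, every point of which has a splitting tree over $K$. Then $K=\overline\nabla^2u(0)$ for some $u\in\mathcal C^{1,1}(\R^n)$, and so $K$ is realizable. If the matrices in $K$ are positive-definite, then $u$ can be chosen convex.
\end{Theorem}
\begin{proof}
Fix $\delta>0$. By connectedness there are $A_0\in K$ and $A_1,A_2,\ldots\in H$ such that each element of $K$ occurs infinitely often and the numbers $\delta_k:=\|A_k-A_{k-1}\|$ are at most $\delta$ and tend to zero. Let $\chi$ be smooth, supported in $(-1,1)^n$, and equal to $1$ on $[-\frac12,\frac12]^n$. Put
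$$
u_0(x):=\tfrac12q_{A_0}(x)+\sum_{k\ge1}\tfrac12\chi(2^kx)\,q_{A_k-A_{k-1}}(x).
$$
This function is $\mathcal C^{1,1}$ and smooth away from $0$. On the shell $\Sigma_k:=\{2^{-k-1}\le\|x\|_\infty\le2^{-k}\}$ it satisfies $\nabla^2u_0=A_k+O(\delta_k)$. Divide $\Sigma_k$ into cubes of side $2^{-k-1}$. On each cube, add to $u_0$ the rescaled function from Lemma~\ref{cube} with $A=A_k$ and $\ve=\delta/k$, taking it to be zero if $A_k\in K$. The added Hessians are uniformly bounded, so we obtain $u\in\mathcal C^{1,1}(\R^n)$.

If $u$ is twice differentiable at $x\in\Sigma_k$, then $x$ is approached by good balls of its cube. Hence $\dist(\nabla^2u(x),K)\le\delta/k+O(\delta_k)$. On the shells with $A_k\in K$ we have $u=u_0$, so every element of $K$ belongs to $\overline\nabla^2u(0)$. Balls in these shells approach $0$, so $\nabla^2u(0)$ belongs to $K$ if it exists. This proves $\overline\nabla^2u(0)=K$. Finally, $\dist(\nabla^2u,K)=O(\delta)$ a.e.\ on $\R^n$, which yields the convexity assertion for small $\delta$.
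\end{proof}

For diagonal matrices the two conditions agree. Given a finite set $K\subset\R^n$, consider the {\em grid} formed by the product of its coordinate projections. Let $D$ be the largest subset of the grid such that every point of $D\setminus K$ has both of its grid neighbors along some axis in $D$. Matou\v sek and Plech\'a\v c \cite{mp} proved that $K^{sc}$ is the union of the closed grid cells, of any dimension, whose vertices all belong to $D$.

\begin{Corollary}\label{diag}
A nonempty finite set $K$ of diagonal matrices is realizable if and only if it lies in one connected component of $K^{sc}$. For rational entries this is decidable.
\end{Corollary}
\begin{proof}
Necessity follows from Theorem~\ref{nec} and Lemma~\ref{block}. For sufficiency, split a point of $K^{sc}$ into the vertices of its cell, one coordinate at a time. Then keep splitting points of $D\setminus K$ into two opposite neighbors. The labels descending from a grid node form a finite set, and an extreme point of its convex hull must label a leaf. This gives (b) of Definition~\ref{tree}, while (c) holds because the grid is finite. Thus Theorem~\ref{suf} applies. The set $D$ is found from the grid by finitely many deletions.
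\end{proof}

\section{Quadratic Bundles Associated with Self-Affine Sets}\label{sec:affine}

Put $J_0:=[1,2]$, $J_1:=[4,5]$, and $J_*:=\{3\}$. Our data are increasing affine contractions $\alpha_i,\beta_i:J_0\to J_0$ for $i=1,\ldots,k$, and an increasing affine mapping $\gamma:J_0\to J_0$. We assume that {\em the intervals $\beta_i(J_0)$ are pairwise disjoint}. Let $\mathcal A\subset J_0^2$ be the attractor of the mappings $(x,y)\mapsto(\alpha_i(x),\beta_i(y))$, i.e., the unique nonempty compact set equal to the union of its $k$ images.

We duplicate the second coordinate so that Lemma~\ref{split} applies. The mappings
$$
\theta_i(r):=\big(\alpha_i(r_1),\beta_i(r_2),\beta_i(r_3)\big),\qquad r\in J_0^3,
$$
have the attractor $\widetilde{\mathcal A}=\{(x,y,y)\mid(x,y)\in\mathcal A\}$. Diagonal matrices in $\Sym^6$ are written as $(p,q)$ with $p,q\in\R^3$. A number $s$ in place of a vector stands for $(s,s,s)$, and $[r,r']$ is the box with corners $r\le r'$.

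Let $J=[s,s+1]$, and let $\theta$ be a coordinatewise affine mapping on $J^3$ with slopes $\sigma_j^2>0$. Define a parallelotope in $\Sym^6$ by
$$
\Pi(\theta,J):=(\theta(s),s)+\sum_{j=1}^3\sum_\pm\big[0,\tfrac12\big]\,\xi_j^\pm(\xi_j^\pm)^T,\qquad\xi_j^\pm:=\sigma_je_j\pm e_{j+3}.
$$
It contains the graph $\{(\theta(q),q)\mid q\in J^3\}$, and the diagonal part of each of its elements lies in this graph. Similarly, if $\sigma^2$ is the slope of $\gamma$, put
$$
\Pi_*:=\big((1,\gamma(1),1),3\big)+\sum_\pm\big[0,\tfrac12\big](e_1\pm\sigma e_2)(e_1\pm\sigma e_2)^T+[0,1]\,e_3e_3^T.
$$
It has the same two properties with respect to the set $\{(p,3)\mid p_1,p_3\in J_0,\ p_2=\gamma(p_1)\}$.

For $s\in\{0,6\}$, let $F_s$ be the set of points of $[0,6]^3$ with some coordinate equal to $s$. Define
\begin{align*}
W_{-2}&:=\textstyle\bigcup_{i=1}^k\Pi(\theta_i,J_0)\ \cup\ \Pi(\mathrm{id},J_1),&
W_{-1}&:=(J_0^3\times F_6)\cup(J_1^3\times F_0),\\
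W_2&:=\Pi(\mathrm{id}-3,J_1)\cup\Pi(\mathrm{id}+3,J_0)\cup\Pi_*,&
W_1&:=(F_0\times J_0^3)\cup(F_6\times J_1^3)\cup(F_0\times J_*^3).
\end{align*}
Each $W_l$ is thereby a finite union of parallelotopes with rank-one edges. Let $K_l$ be the set of their vertices, and put
\begin{equation}\label{K}
K:=\bigcup_{l\in\{-2,-1,1,2\}}K_l\oplus l\ \subset\ \Sym^7,\qquad A_*:=\big(\tfrac12,3\big)\oplus1.
\end{equation}
We call the last diagonal entry the {\em level}. Informally, $p$ and $q$ are two registers. At level $-1$ the register $q$ can be overwritten, and at level $1$ the register $p$ can be overwritten. Passing between these levels requires a relation between $p$ and $q$ stored in $W_{-2}$ or $W_2$. One full cycle applies one of the mappings $\theta_i$.

For a compact set $X\subset\R^{n\times n}$, let $X^{rc}$ and $X^{qc}$ be the hulls defined by the rank-one convex and by the quasiconvex functions $\R^{n\times n}\to\R$, respectively. Recall that $X^{rc}\subset X^{qc}\subset\co X$.

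\begin{Theorem}\label{affine}
For the set $K$ in \eqref{K}, we have:
\begin{itemize}
\item[\bf(i)] If the graph of $\gamma$ meets $\mathcal A$, then $K$ satisfies the assumptions of Theorem~{\rm\ref{suf}}, and $A_*\in K^{rc}$.
\item[\bf(ii)] Otherwise $K$ meets at least two connected components of $K^h$, and $\dist(A_*,K^h)\ge\frac12$.
\end{itemize}
Hence $K$ is realizable if and only if the graph of $\gamma$ meets $\mathcal A$.
\end{Theorem}
\begin{proof}
{\bf(i)} For $a\in\widetilde{\mathcal A}$ and $1\le i\le k$, consider the following boxes, each with a marked corner. The last box is used only when $a_2=\gamma(a_1)$, which holds for some $a$ by assumption.
$$
\begin{array}{c|l|l}
\mbox{level}&\mbox{box}&\mbox{corner}\\\hline
-1&B_1(i,a):=\{\theta_i(a)\}\times[a,6]&(\theta_i(a),a)\\
1&B_2(a):=[a,6]\times\{a+3\}&(a,a+3)\\
-1&B_3(a):=\{a+3\}\times[0,a+3]&(a+3,a+3)\\
1&B_4(a):=[0,a+3]\times\{a\}&(a+3,a)\\
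1&B_*(a):=[0,a]\times\{3\}&(a,3)
\end{array}
$$
For a box at level $l$, the three faces opposite to the corner lie in $W_l$. The corners of $B_1(i,a)$ and $B_3(a)$ lie in $W_{-2}$, and also in $B_4(a)$ and $B_2(a)$, respectively. The corners of $B_2(a)$, $B_4(a)$, and $B_*(a)$ lie in $W_2$. That of $B_4(a)$ lies in $B_3(a)$, while the other two lie in $B_1(i,a')$, where $a=\theta_i(a')$ with $a'\in\widetilde{\mathcal A}$.

To a corner $R$ at level $-1$ attach the segment $R\oplus[-2,1]$, and to a corner $R$ at level $1$ attach $R\oplus[-1,2]$. Each segment joins a point of $W_{\pm2}\oplus(\pm2)$ to a point of a box, and passes through its own corner. Let $H$ be the union of the sets $W_l\oplus l$, the boxes at their levels, and these segments.

The set $H$ is bounded and connected. Indeed, the five products forming $W_{-1}$ and $W_1$ are connected, and each of them meets all the boxes of one type. The segments link the types $B_1,B_2,B_3,B_4$ in a cycle and link $B_*$ to $B_1$. Every parallelotope in $W_{\pm2}$ is reached by a segment.

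Every point of $H$ has a splitting tree, built by the following rules.
\begin{itemize}
\item A point of a parallelotope in $W_l\oplus l$ splits into vertices in finitely many steps.
\item A point of a box that is neither the corner nor in an opposite face splits along a coordinate in which it differs from the corner. One child lies in an opposite face, and the other agrees with the corner in one more coordinate.
\item An interior point of an attached segment, in particular a corner, splits into the endpoints of the segment.
\end{itemize}
Each split has a child with a finite subtree. An infinite branch passes through corners infinitely often, and there the two steps have lengths $1$ and $2$. Thus Definition~\ref{tree} is satisfied.

Let $\Phi\ge0$ be rank-one convex and zero on $K$. Then $\Phi$ vanishes on all the sets $W_l\oplus l$. Let $m$ be its supremum over all the boxes. On each box $\Phi$ is at most its value at the corner, and at a corner $\Phi\le m/3$. Hence $m=0$. Since $A_*\in B_*(a)\oplus1$, we get $A_*\in K^{rc}$.\medskip

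{\bf(ii)} All matrices in $K^h\subset\co K$ have the form $R\oplus z$ with $|z|\le2$. Put
$$
S(z):=\{R\in\Sym^6\mid R\oplus z\in K^h\},\qquad X_-:=S(-2)\cap S(1),\qquad X_+:=S(-1)\cap S(2).
$$

{\em Step 1: $S(\pm2)\subset W_{\pm2}$.} Let $\varphi\ge0$ be admissible on $\Sym^6$ and zero on $K_2$. For large $C$, the function $\varphi(R)-C(2-z)$ is nonpositive on the finite set $K$. Lemma~\ref{block} therefore gives $S(2)\subset K_2^h$. In the same way $S(-2)\subset K_{-2}^h$.

The matrices in $W_{\pm2}$ are block-diagonal for the partition $\{1,2,4,5\}$, $\{3,6\}$. On the parallelotopes of $W_{-2}$, the entries $p_2,p_3$ lie in the disjoint intervals $\beta_i(J_0)$ and $J_1$. On those of $W_2$, the entries $q_2,q_3$ lie in $J_1$, $J_0$, and $J_*$. Since parallelotopes are convex, Lemma~\ref{split} yields $K_{\pm2}^h\subset W_{\pm2}$.

{\em Step 2: We have}
\begin{equation}\label{system}
S(-1)\subset(K_{-1}\cup X_-)^h,\qquad S(1)\subset(K_1\cup X_+)^h,
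\end{equation}
{\em and $S(z)\subset S(l)\cap S(l')$ if $z$ lies strictly between consecutive levels $l,l'\in\{-2,-1,1,2\}$.}

Let $\Psi\ge0$ be admissible with zero set $K^h$. The functions $g_l(R):=\Psi(R\oplus l)$ are admissible with zero sets $S(l)$, and $\Psi(R\oplus z)$ is convex in $z$. Let $\varphi\ge0$ be admissible and zero on $K_{-1}\cup X_-$, and let $\delta>0$. Fix a large closed ball in $\Sym^6$. By compactness there is $C>0$ such that
$$
\varphi-\delta\le C\big(\tfrac23g_{-2}+\tfrac13g_1\big)\quad\mbox{on this ball}.
$$
Put $h_{-1}:=\max\{Cg_{-1},\varphi-\delta\}$ and $h_l:=Cg_l$ for the other three levels. On the ball we have
$$
h_{-1}\le\tfrac23h_{-2}+\tfrac13h_1,\qquad h_1\le\tfrac13h_{-1}+\tfrac23h_2.
$$
Interpolate these functions piecewise linearly in $z\in[-2,2]$, and continue by $h_{\pm2}+C'(|z|-2)$ for $\pm z>2$, with $C'$ large. The resulting function is convex in $z$ for $R$ in the ball, admissible in $R$ for each $z$, and zero on $K$. By Lemma~\ref{block} it vanishes on $K^h$.

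At $z=-1$ this gives $\varphi\le\delta$ on $S(-1)$, which proves the first inclusion in \eqref{system}. Between consecutive levels it forces $g_l(R)=g_{l'}(R)=0$. The second inclusion in \eqref{system} is symmetric.

{\em Step 3: The matrices in $S(\pm1)$ are diagonal.} On $W_{-2}$ the entries $p_1,q_1$ lie in the same one of the intervals $J_0,J_1,J_*$, while on $W_2$ they lie in different ones. So $X_-\cap X_+=\emptyset$ by Step~1. By \eqref{system},
$$
X_-\subset\co(K_1\cup X_+),\qquad X_+\subset\co(K_{-1}\cup X_-).
$$
Consider an extreme point of $\co(K_{-1}\cup K_1\cup X_-\cup X_+)$. If it lies in $X_-$, it must lie in $K_1\cup X_+$, and hence in $K_1$. If it lies in $X_+$, it likewise lies in $K_{-1}$. So all extreme points are diagonal, and the claim follows from \eqref{system}. In particular, $X_\pm$ lie in the graphs that define $W_{\pm2}$.

{\em Step 4: Identification of the registers.} Define the compact, possibly empty, sets
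\begin{align*}
P_j&:=\{p\in J_j^3\mid(p,q)\in X_-\mbox{ for some }q\},\quad j=0,1,\\
Q_j&:=\{q\in J_j^3\mid(p,q)\in X_+\mbox{ for some }p\},\quad j=0,1,*.
\end{align*}
We claim that
\begin{align}
(p,q)\in S(-1),\ q\in(0,6)^3\ &\Longrightarrow\ p\in P_0^{sc}\cup P_1^{sc},\label{P}\\
(p,q)\in S(1),\ p\in(0,6)^3\ &\Longrightarrow\ q\in Q_0^{sc}\cup Q_1^{sc}\cup Q_*^{sc}.\label{Q}
\end{align}
Apply Lemma~\ref{split}, with the entries $p_2,p_3$, to the two parts of $K_{-1}\cup X_-$ on which $p\in J_0^3$ and $p\in J_1^3$. If $g\ge0$ is separately convex and zero on $P_0$, then $g(p)\prod_j(6-q_j)_+$ is separately convex and vanishes on the first part. For the second part use $g(p)\prod_j(q_j)_+$ with $g$ zero on $P_1$. Now \eqref{system} and Lemma~\ref{block} give \eqref{P}. The proof of \eqref{Q} is the same, with the entries $q_2,q_3$ and three parts.

The hulls $P_j^{sc}$ and $Q_j^{sc}$ lie in $J_j^3$. Apply \eqref{Q} to the points of $X_-$ and \eqref{P} to the points of $X_+$. The graph relations then give
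$$
P_0\subset\bigcup_i\theta_i(Q_0^{sc}),\qquad Q_0\subset P_1^{sc}-3,\qquad P_1\subset Q_1^{sc},\qquad Q_1\subset P_0^{sc}+3.
$$
Put $Y:=P_0^{sc}$. Separately convex hulls commute with invertible coordinatewise affine mappings, so $Q_0^{sc}\subset Y$ and $P_0\subset\bigcup_i\theta_i(Y)$. Since the intervals $\beta_i(J_0)$ are disjoint, Lemma~\ref{split} gives
$$
Y\subset\Big(\bigcup_i\theta_i(Y)\Big)^{sc}=\bigcup_i\theta_i(Y).
$$
Iterating this inclusion and using that the $\theta_i$ are contractions, we obtain $Y\subset\widetilde{\mathcal A}$.

{\em Step 5: Conclusion.} If $Q_*\ne\emptyset$, there is $(p,3)\in S(-1)\cap\Pi_*$. Then \eqref{P} gives $p\in Y\subset\widetilde{\mathcal A}$ with $p_2=\gamma(p_1)$, contrary to the assumption. So $Q_*=\emptyset$, and \eqref{Q} shows that
\begin{equation}\label{gap}
S(1)\mbox{ contains no }(p,q)\mbox{ with }p\in(0,6)^3\mbox{ and }2<q_2<4.
\end{equation}
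In particular, the compact sets $S(1)$ and $\Pi_*$ are disjoint. We have $S(z)\subset S(1)$ for $1<z<2$, and $\Pi_*$ is at positive distance from the rest of $W_2$. Hence $K^h\cap(\Pi_*\oplus2)$ is open and closed in $K^h$. It contains some but not all points of $K$.

Finally, a point $R\oplus z\in K^h$ at distance less than $\frac12$ from $A_*$ would have $R\in S(1)$ by Step~2, contradicting \eqref{gap}. This proves (ii). The last assertion of the theorem follows from Theorems~\ref{nec} and~\ref{suf}.
\end{proof}

Theorem~\ref{affine} carries over to all $n\ge7$ on replacing each matrix $M$ by $(M+3I_7)\oplus I_{n-7}$. Splitting trees transform in the obvious way, and Lemma~\ref{block} gives $(X\oplus I_{n-7})^h\subset X^h\oplus I_{n-7}$. All matrices of the transformed set $K$ are positive-definite. They are rational if the mappings $\alpha_i,\beta_i,\gamma$ have rational coefficients and their slopes are squares of rationals. Only the eight vertices of $\Pi_*$ depend on $\gamma$.

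\section{Undecidability of Quadratic Bundles and Quasiconvex Hulls}\label{sec:undec}

Fix a universal one-tape Turing machine whose head moves left or right at each step. The set of inputs on which it halts is undecidable. The next lemma is a standard encoding in the manner of \cite{dube}. We prove it because the disjointness of the intervals $\beta_i(J_0)$ is essential for us.

\begin{Lemma}\label{turing}
There are fixed mappings $\alpha_i,\beta_i$ as in Section~{\rm\ref{sec:affine}} and an algorithm that assigns to each input $\omega$ a mapping $\gamma_\omega$ as in that section, such that the graph of $\gamma_\omega$ meets $\mathcal A$ if and only if the machine does not halt on $\omega$. All these mappings have rational coefficients, and their slopes are squares of rationals.
\end{Lemma}
\begin{proof}
Write a configuration as a word $\vdash c_1\cdots c_{2m}\dashv$ with $m\ge1$. Each $c_j$ is a tape symbol, except for one letter that records a tape symbol together with the state. Let $\Box$ be the blank symbol, and let $\Sigma$ be the resulting alphabet, including the end markers. Call a pair in $\Sigma^2$ {\em permitted} if it contains no halting state.

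For permitted pairs define a substitution $V$ as follows. For letters $c$ other than end markers, put $V(\vdash c)=\ \vdash\Box\,c$ and $V(c\dashv)=c\,\Box\dashv$. If a pair consists of the scanned cell and the cell to which the head moves next, $V$ performs that step. All other pairs are unchanged.

Let $w_0$ be the initial configuration, and let $w_{m+1}$ result from applying $V$ to the consecutive pairs of $w_m$. Each pass adds one blank at each end. So the length stays even, the pairing of the tape cells alternates, and the machine makes a step in at least one of any three consecutive passes. Thus all the words $w_m$ are defined exactly when the machine does not halt.

Consider the following equation for an infinite sequence of permitted pairs $s_j$:
\begin{equation}\label{word}
s_1s_2s_3\cdots=w_0\,V(s_1)V(s_2)V(s_3)\cdots.
\end{equation}
By induction, both sides must equal $w_0w_1w_2\cdots$. Hence \eqref{word} is solvable if and only if the machine does not halt.

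Identify $\Sigma$ with $\{1,3,\ldots,2|\Sigma|-1\}$, and choose a perfect square $b>2|\Sigma|$. For $c\in\Sigma$ put $\phi_c(t):=1+(c+t-1)/b$. These mappings send $J_0$ onto pairwise disjoint subintervals. For a word $w=c_1\cdots c_m$, put $\phi_w:=\phi_{c_1}\circ\cdots\circ\phi_{c_m}$. Distinct infinite words determine distinct limit points of such compositions. Take $\alpha_s:=\phi_{V(s)}$ and $\beta_s:=\phi_s$ for the permitted pairs $s$, and take $\gamma_\omega:=\phi_{w_0}$. The point $(x,y)\in\mathcal A$ with address $s_1s_2\cdots$ satisfies $y=\gamma_\omega(x)$ exactly when \eqref{word} holds.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{main}
Let $n\ge7$. There are a finite set $K_0\subset\Sym^n$ of rational positive-definite matrices and an algorithm that assigns to each input $\omega$ a set $L_\omega\subset\Sym^n$ of eight such matrices, with the following properties:
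\begin{itemize}
\item[\bf(i)] If the machine does not halt on $\omega$, there is a convex function $f\in\mathcal C^{1,1}(\R^n)$ with
$$
\qua f(0|\nabla f(0))=\big\{\tfrac12q_A\;\big|\;A\in K_0\cup L_\omega\big\}.
$$
\item[\bf(ii)] If the machine halts on $\omega$, this set of forms is not $\qua f(\ox|\ov)$ for any function $f$ that is prox-regular at $\ox$ for $\ov$.
\end{itemize}
Consequently, no algorithm decides whether a finite set of positive-definite quadratic forms on $\R^n$ with rational coefficients is a quadratic bundle. This holds for prox-regular functions, for convex $\mathcal C^{1,1}$ functions, and for every class in between.
\end{Theorem}
\begin{proof}
Apply Theorem~\ref{affine}, followed by the transformation at the end of Section~\ref{sec:affine}, to the data of Lemma~\ref{turing}. Let $L_\omega$ come from the vertices of $\Pi_*$, and let $K_0$ consist of the remaining matrices. Then (i) follows from Theorem~\ref{suf} and Proposition~\ref{known}(i), and (ii) follows from Theorem~\ref{nec}.
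\end{proof}

The construction also rules out descriptions by finitely many polynomial inequalities, even with arbitrary real coefficients.

\begin{Corollary}
For each $n\ge7$ there is $N$ such that the set of tuples $(A_1,\ldots,A_N)\in(\Sym^n)^N$ with realizable $\{A_1,\ldots,A_N\}$ meets some line segment in a Cantor set. So this set is not semialgebraic, nor is it definable in any o-minimal structure on the real field.
\end{Corollary}
\begin{proof}
For $d\in\{1,3\}$, take $\alpha_d(x):=1+(x-1)/9$ and $\beta_d(y):=1+(d+y-1)/9$. Then $\mathcal A=\{1\}\times(1+C)$, where $C$ is the Cantor set of numbers with base-nine digits $1$ and $3$. For $t\in[0,\frac34]$, put $\gamma(x):=1+t+(x-1)/4$. The matrices in \eqref{K} depend affinely on $t$. By Theorem~\ref{affine} and the transformation following it, they form a realizable set exactly when $t\in C$.
\end{proof}

Our last result concerns the hulls of the calculus of variations.

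\begin{Theorem}\label{qc}
Let $n\ge7$, and let $K_0,L_\omega$ be as in Theorem~{\rm\ref{main}}. There is a fixed rational matrix $A_0$ such that $A_0\in(K_0\cup L_\omega)^{rc}$ if the machine does not halt on $\omega$, while $\dist(A_0,(K_0\cup L_\omega)^{qc})\ge\frac12$ if it halts. Thus membership in the quasiconvex hull, or in the rank-one convex hull, of a finite rational subset of $\R^{n\times n}$ is undecidable. Moreover, no algorithm approximates either hull by a finite rational set within Hausdorff distance $\frac15$.
\end{Theorem}
\begin{proof}
Put $A_0:=(A_*+3I_7)\oplus I_{n-7}$. By Theorem~\ref{affine}, the two alternatives follow once we show that $X^{qc}\subset X^h$ for compact $X\subset\Sym^n$. An approximation within $\frac15$ would distinguish between them.

We have $X^{qc}\subset\co X\subset\Sym^n$. Let $\Phi$ be smooth and admissible. With $\sym M:=\frac12(M+M^T)$, define on $\R^{n\times n}$
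$$
\widetilde\Phi(M):=\Phi(\sym M)+\ve\|M\|^2+C\|M-\sym M\|^2.
$$
Consider tensors $T=(T_j)$ of matrices with $(T_j)_{il}=(T_l)_{ij}$, such as $T_j=\partial_j\nabla F$ for a smooth mapping $F:\R^n\to\R^n$. If all the $T_j$ are symmetric, then $T$ is fully symmetric. Hence $\sum_j\|T_j-\sym T_j\|^2\ge c\|T''\|^2$ for some $c>0$, where $T''$ is the difference between $T$ and its full symmetrization.

As in Lemma~\ref{block}, it follows that $\sum_j\partial^2_{T_j}\widetilde\Phi\ge0$ for all these $T$ near a ball containing $X$, provided that $C$ is large. By localization and mollification we obtain a smooth function $\widehat\Phi$ that satisfies this inequality everywhere and is arbitrarily close to $\widetilde\Phi$ on the ball.

For smooth $\mathbb Z^n$-periodic $F$, the integral of $\widehat\Phi(A+\nabla(G_t*F))$ over the unit cube is then nonincreasing in $t$ and tends to $\widehat\Phi(A)$ as $t\to\infty$. Thus $\widehat\Phi$ is quasiconvex. Passing to the limit in the mollification and in $\ve$ gives $\Phi\le\max_X\Phi$ on $X^{qc}$. Since smooth admissible functions approximate all admissible ones locally uniformly, $X^{qc}\subset X^h$.
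\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

In dimensions $n\ge7$, the constraints that tie together the elements of a finite quadratic bundle can encode arbitrary computations, even for convex functions with Lipschitzian gradients. So the nonemptiness theorem of \cite{kmpv} cannot be completed to an effective description of all bundles. This does not affect the calculation of bundles for explicitly structured functions, and an exact test is available for finite sets of diagonal matrices.\vspace*{0.03in}

Two questions remain. The first is the least dimension in which the realization problem is undecidable; our construction uses six register entries and one level, and we do not claim that seven is optimal. The second is to find further classes of finite sets, beyond the diagonal ones, for which Theorems~\ref{nec} and~\ref{suf} combine into a finite test.

\end{document}
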